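# PACE: Nonparametric Causal Discovery in Ergodic Time Series without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the causal graph of a dynamical system from one recording is a basic problem in many sciences. The consistency theorem for the CITS algorithm needs a known Markov order, a threshold tuned to the unknown law, and a consistent estimator of conditional dependence, which is supplied under mixing and moment conditions. Here we introduce PACE (Past-Anchored Causal Estimation), which keeps the whole remote past in every conditioning set. For every stationary, ergodic, faithful structural causal model of unknown finite order, and every sufficiently small threshold, PACE almost surely returns the correct Markov equivalence class for all large samples. No mixing, moment, density or smoothness condition is needed. A fixed schedule replaces the tuned threshold whenever the mechanisms can be approximated at a prescribed rate, however slow. We also give a finite-sample guarantee without stationarity. Finally, we show that ergodicity cannot be dropped, that tuning cannot be avoided for arbitrary mechanisms, and that faithfulness cannot be relaxed to minimality. In particular, no measure of conditional dependence can be estimated for arbitrary conditioning sets under ergodicity alone.

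## 1 Introduction

In neuroscience, climatology and economics, directed influences must usually be inferred from a single long trajectory. Structural causal models (SCMs) describe these influences by a directed acyclic graph (DAG) unrolled over time, with no parametric form for the dynamics. Constraint-based algorithms recover this graph when conditional independencies are known exactly [3,4]. The statistical question is when one trajectory reveals enough of them.

Biswas, Sripada, Mukherjee and Abbasi-Asl [1, Theorem 2] answer this question for their CITS algorithm. For a stationary faithful SCM of known order, CITS recovers the lagged edges exactly and the concurrent edges up to Markov equivalence, with probability tending to one. The theorem assumes a consistent estimator of conditional dependence for every conditioning set in a time window. Such estimators are obtained from summable mixing coefficients and at least four moments [1,2]. The proof sets the threshold to half the smallest nonzero dependence. Recent tests for real-valued series also quantify the decay of temporal dependence [6–8], while the related results under ergodicity alone concern discrete alphabets [12,13]. **Supplementary S1** reviews this work.

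Mixing is a real restriction. The recursion $X_t=X_{t-1}/2+\epsilon_t$ with Bernoulli noise, a simple model of a filtered spike train, is ergodic but not strongly mixing [21]. A better dependence estimator cannot remove the restriction: we prove that the estimator assumed in [1] does not exist on the class of ergodic first-order models.

PACE avoids this obstacle by using only conditioning sets that contain the entire remote past. Faithfulness makes these sets sufficient for graph recovery. Their prediction risks can also be estimated for every ergodic process. The ergodic theorem shows that a penalized predictor attains the optimal risk, and a martingale inequality shows that it cannot do appreciably better. Neither step needs a mixing rate.

Our main result is Theorem 2. To our knowledge, it is the first consistency theorem for real-valued nonparametric time series causal discovery that covers all ergodic faithful models. Section 3 treats nonstationary and high-dimensional data, and Section 4 shows that the remaining assumptions cannot be removed.

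## 2 PACE: A Causal Inference Framework for Ergodic Time Series

The method has three parts: a family of conditional independence queries, a rule that turns their answers into a graph, and a prediction score that answers them.

### 2.1 Structural Causal Model of Unknown Markov Order

Let $\mathbf X_t=(X_{1,t},\dots,X_{p,t})$, $t\in\mathbb Z$, be observed for $t=1,\dots,n$. After applying $\phi(x)=\frac12+\frac1\pi\arctan x$ to each variable, we may assume that all values lie in $[0,1]$.

A *site* is a pair $(u,\ell)$ consisting of a component $u$ and a lag $\ell\ge0$. For a set $S$ of sites, put $X_t[S]=(X_{u,t-\ell})_{(u,\ell)\in S}$ and $\mathcal F_t(S)=\sigma(X_t[S])$. Let $\mathcal P$ be the set of all sites of positive lag. We identify a set $A$ of components with the sites $A\times\{0\}$.

As in [1], the model is
$$X_{v,t}=f_v\big(X_t[\mathrm{pa}(v)],\epsilon_{v,t}\big),\qquad v=1,\dots,p.\tag{1}$$
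Each $\mathrm{pa}(v)$ is a finite set of sites and each $f_v$ is measurable. The noise variables at time $t$ are independent of one another and of $(\mathbf X_s)_{s<t}$, and their laws do not depend on $t$. We write $F_v(z)$ for the distribution function of $f_v(z,\epsilon_{v,t})$.

The unrolled graph $G$ has an edge $(u,t-\ell)\to(v,t)$ whenever $(u,\ell)\in\mathrm{pa}(v)$, and is assumed acyclic. Edges of lag zero are *concurrent*. Let $\tau$ be the largest lag of an edge, with $\tau=0$ if there are no edges, and let $d=\max\{1,\max_v|\mathrm{pa}(v)|\}$. Both are unknown. The model is *faithful* if two vertices are conditionally independent given a finite set only when that set d-separates them.

**Definition 1.** The class $[G]$ consists of the time-invariant DAGs that have no edge pointing backward in time and have the same adjacencies and unshielded colliders as $G$.

This is the usual criterion for Markov equivalence [22]. All members of $[G]$ have the same lagged edges and the same order $\tau$. Recovering $[G]$ therefore gives both conclusions of [1, Theorem 2], for the unrolled graph and for its rolled summary.

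### 2.2 Conditional Independence Given the Remote Past

Let $b$ be an upper bound on the number of concurrent parents of a vertex. The choice $b=p-1$ is always valid, and $b=0$ is valid when there are no concurrent effects.

A *query* is a triple $Q=(e,v,A)$, where $e=(u,\ell)\ne(v,0)$ is a site, $A\subseteq\{1,\dots,p\}\setminus\{v\}$, $|A|\le b$ and $e\notin A$. It concerns the pair of vertices $(u,t-\ell)$ and $(v,t)$. Put
$$S_Q^+=\mathcal P\cup A\cup\{e\},\qquad S_Q^-=S_Q^+\setminus\{e\}.$$
Let $m_t(v,S)$ be the conditional distribution function $y\mapsto P(X_{v,t}\le y\mid\mathcal F_t(S))$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. For a stationary process, define
$$\mu(Q)=\mathbb E\,\big\|m_0(v,S_Q^+)-m_0(v,S_Q^-)\big\|^2.\tag{2}$$
This variant of the Azadkia–Chatterjee measure [23] vanishes exactly when $X_{v,0}$ and $X_{u,-\ell}$ are independent given $\mathcal F_0(S_Q^-)$.

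Let $N(v)$ consist of $\mathcal P$ and the sites $(u,0)$, $u\ne v$, for which $(u,t)$ is not a descendant of $(v,t)$. Two kinds of query matter for the analysis.

- A query is *canonical* if $A$ is the set of concurrent parents of $v$ and $e\in N(v)\setminus\mathrm{pa}(v)$.
- A query is *critical* if its pair is adjacent. It is also critical if there is an unshielded triple $(u,t-\ell)-(w,t)-(v,t)$ that is either a collider with $w\in A$ or a non-collider with $w\notin A$.

Critical queries have $\ell\le\tau$, so there are at most $(\tau+1)p^{b+2}$ of them. Let $\mu_*$ be the minimum of $\mu(Q)$ over critical queries, with $\mu_*=\infty$ if there are none.

**Lemma 1.** *Every non-adjacent pair has a canonical query. For a stationary model, $\mu(Q)=0$ for every canonical query. If the model is also faithful, then $\mu_*>0$.*

*See Supplementary S2.1 for the proof.*

Our positive results use faithfulness only through $\mu_*>0$. This condition is a finite subset of the adjacency and orientation conditions of [24].

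### 2.3 Past-Anchored Causal Estimation (PACE) Algorithm

#### Oracle Version

A query is *accepted* when its conditional independence is judged to hold. The graph is assembled by the rules of the PC algorithm [3].

> **Algorithm 1: PACE-Oracle**
>
> **Input:** a set of accepted queries.
>
> 1. Join each pair of vertices for which no query is accepted.
> 2. For every other pair, store the set $A$ of its first accepted query in a fixed enumeration.
> 3. Direct the lagged edges forward in time.
> 4. Mark an unshielded triple $(u,t-\ell)-(w,t)-(v,t)$, $\ell\ge0$, if $w$ is not in the set stored for its endpoints.
>
> **Output:** all time-invariant acyclic completions in which a triple of the form in step 4 is a collider exactly when it is marked.

**Theorem 1 (Oracle Recovery).** *If every canonical query and no critical query is accepted, Algorithm 1 returns $[G]$. In particular, this holds for a stationary faithful model when $Q$ is accepted if and only if $\mu(Q)=0$.*

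*See Supplementary S2.2 for the proof.*

#### Sample Version

A *table* $g$ of level $k\ge1$ reads a finite set $T$ of sites. It is a function on $[0,1]^T$ that is constant on each dyadic cube of side $2^{-k}$ and takes values in $\{0,2^{-k},\dots,1\}$. Its prediction $g_t$ is its value at $X_t[T]$, with the unobserved values before time 1 replaced by zero. Its cost is
$$c(g)=1+k+2^{k|T|}\log(2^k+1)+\sum_{(u,\ell)\in T}\log\big(p(\ell+1)(\ell+2)\big).$$
The weights $w_{u,\ell}=1/(p(\ell+1)(\ell+2))$ sum to one, so
$$\sum_g e^{-c(g)}=e^{-1}\sum_{k\ge1}e^{-k}\prod_{u,\ell}(1+w_{u,\ell})\le1.\tag{3}$$

For a target $v$, write $\xi_t(y)=\mathbf 1\{X_{v,t}\le y\}$. Let $\mathcal D(S)$ be the set of tables that read only sites in $S$. Given a penalty $\lambda>0$, define
$$L_n(v,S)=\int_0^1\min_{g\in\mathcal D(S)}\Big\{\sum_{t=1}^n(\xi_t(y)-g_t)^2+\lambda c(g)\Big\}\,dy,\qquad \hat\mu_n(Q)=\frac{L_n(v,S_Q^-)-L_n(v,S_Q^+)}{n}.\tag{4}$$
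Enlarging $S$ cannot increase $L_n(v,S)$, so $\hat\mu_n(Q)\ge0$.

> **Algorithm 2: PACE-Sample**
>
> **Input:** $\mathbf X_1,\dots,\mathbf X_n$, a penalty $\lambda$ and a threshold $\gamma>0$.
>
> 1. Accept each query with $\hat\mu_n(Q)\le\gamma$.
> 2. Run Algorithm 1.
>
> **Output:** the resulting class $\hat{\mathcal G}_n$.

This is a finite computation. By (3), only finitely many tables can attain the minimum in (4), and the integrand is a step function of $y$. A site of lag $\ell\ge n$ is constant in the padded data and can be removed from any table at lower cost. All queries with such lags therefore have $\hat\mu_n(Q)=0$.

### 2.4 Theoretical Guarantees

The first guarantee holds at all lags simultaneously and needs no causal or Markov structure.

**Proposition 1 (Universal Estimation).** *Let $\lambda=\log n$. For every stationary ergodic process, $\sup_Q|\hat\mu_n(Q)-\mu(Q)|\to0$ almost surely.*

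To describe how fast the threshold may shrink, put $Z_v=X_0[\mathrm{pa}(v)]$. Let $F_{v,k}(Z_v)$ be the conditional expectation of $F_v(Z_v)$ given the level-$k$ cube containing $Z_v$. Define
$$a_k=\max_v\mathbb E\|F_v(Z_v)-F_{v,k}(Z_v)\|^2,\qquad k(n)=\Big\lfloor\frac{\log_2n}{2d}\Big\rfloor,\qquad r_n=8\sqrt{a_{k(n)}}+n^{-1/(3d)}.$$
Martingale convergence gives $a_k\downarrow0$, and hence $r_n\to0$, for every stationary model.

**Theorem 2 (Strong Consistency under Ergodicity).** *Let $\{\mathbf X_t\}$ be a stationary ergodic process following (1), of any finite order. Assume that it is faithful, or more generally that $\mu_*>0$. Run PACE with $\lambda=\log n$ and thresholds $\gamma_n$ such that*
$$\gamma_n\ge r_n\ \text{ for all large }n,\qquad\limsup_n\gamma_n<\mu_*.$$
*Then, almost surely,*
$$\hat{\mathcal G}_n=[G]\quad\text{for all sufficiently large }n.$$
*In particular, this holds for every constant threshold $\gamma\in(0,\mu_*)$.*

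**Corollary 1 (Recovery without Tuning).** *For the processes in Theorem 2, its conclusion holds with the following schedules.*

1. *The schedule $\gamma_n=1/\log n$ works whenever $a_k=O(2^{-\theta k})$ for some $\theta>0$. This condition holds if, on the original scale, there are $s,\beta,H>0$ such that, for every $v$, $\mathbb E|X_{v,0}|^s<\infty$ and*
$$\mathbb E\min\{1,|f_v(z,\epsilon_{v,0})-f_v(z',\epsilon_{v,0})|\}\le H|z-z'|_\infty^\beta\quad\text{for }z,z'\text{ in the support of }Z_v.\tag{5}$$
2. *For any prescribed sequence $\bar a_k\downarrow0$, the schedule $\gamma_n=\bar a_{\lfloor\sqrt{\log n}\rfloor}^{1/3}+1/\log n$ works whenever $a_k=O(\bar a_k)$.*

*See Supplementary S2.3–S2.6 for the proofs.*

**Discussion.** Compared with [1, Theorem 2], the dependence estimator is constructed instead of assumed, the order is learned, and convergence is almost sure. Ergodicity replaces the mixing and moment conditions. (The mixing conditions of [1] are stated for pairs of components. They imply ergodicity for Gaussian processes, and in general when imposed on the whole vector.)

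Corollary 1 also removes the tuned threshold, and none of $s,\beta,H,d,\tau,\mu_*$ need be known. Condition (5) is automatic for integer-valued data such as spike counts. The non-mixing recursion of Section 1 is covered: given the earlier past, $X_{t-1}$ takes two values that lead to different laws for $X_t$, so $\mu_*>0$.

## 3 PACE Recovers the Graph in Finite Samples without Stationarity

In this section (1) need only hold for $t\ge1$, and the earlier values may have any joint law. The guarantee compares signal and approximation error along the realized trajectory. Define
$$I_n(Q)=\sum_{t=1}^n\|m_t(v,S_Q^+)-m_t(v,S_Q^-)\|^2$$
and, for $S'\subseteq S$,
$$\rho_n(v,S,S')=\int_0^1\min_{g\in\mathcal D(S')}\Big\{\sum_{t=1}^n\big(g_t-m_t(v,S)(y)\big)^2+\lambda c(g)\Big\}\,dy.$$
Let $\rho_n=\max_v\rho_n(v,N(v),\mathrm{pa}(v))$. Over the critical queries, let $I_n=\min I_n(Q)$ and $\rho_n^+=\max\rho_n(v,S_Q^+,S_Q^+)$. If there are none, put $I_n=\infty$ and $\rho_n^+=0$.

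**Theorem 3 (Finite-Sample Recovery).** *Let $\lambda\ge(\tau+1)/2$, $\delta\in(0,1)$ and $x=\log\big(5(\tau+1)p^{b+2}/\delta\big)$. With probability at least $1-\delta$, PACE returns $[G]$ for every $\gamma$ satisfying*
$$2\rho_n+x\ \le\ n\gamma\ <\ \tfrac12I_n-2\rho_n^+-\tfrac12(\tau+4)x.\tag{6}$$

**Corollary 2 (High Dimensions).** *Suppose there are no concurrent edges, and take $b=0$. Let $\beta,\kappa\in(0,1]$. Assume that $\|F_v(z)-F_v(z')\|\le H|z-z'|_\infty^\beta$ on $[0,1]^{\mathrm{pa}(v)}$ for all $v$. Assume also that, for every critical query and every $t>\tau$,*
$$\mathbb E\big[\|m_t(v,S_Q^+)-m_t(v,S_Q^-)\|^2\ \big|\ \mathbf X_s,\ s<t-\tau\big]\ge\kappa\quad\text{almost surely}.\tag{7}$$
*There is a constant $C=C(d,\beta,H)$ such that PACE recovers $G$ with probability at least $1-2\delta$ whenever $\lambda\ge(\tau+1)/2$, $0<\gamma\le\kappa/8$ and*
$$n\ge\frac{C\lambda}{\gamma}\Big(\gamma^{-d/(2\beta)}\log\frac1\gamma+\log\frac{p(\tau+2)}{\delta}\Big).$$

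*See Supplementary S2.7 for the proofs.*

The required length is logarithmic in $p$ and contains no mixing time.

**Remark 1 (Checking the Signal Condition).** Let $\tau=1$, and suppose that the law of $f_u(z,\epsilon_{u,t})$ dominates $c_0\nu_u$ for all $u,z$, where $c_0>0$ and the $\nu_u$ are probability measures. Given the earlier past, the components of $\mathbf X_{t-1}$ are independent. For an edge from $u$ to $v$, the left side of (7) is therefore at least
$$c_0^d\,\inf_h\int\|F_v(z)-h(z_{-u})\|^2\,d\nu(z),$$
where $\nu$ is the product of the parents' measures. This bound involves only the mechanism of $v$ and the noise of its parents.

## 4 The Remaining Assumptions Cannot Be Removed

A *tuned estimator* is a family $\hat{\mathcal G}_{n,j}$ of measurable functions of $\mathbf X_1,\dots,\mathbf X_n$. It *succeeds* on a model if
$$\lim_{j\to\infty}\liminf_{n\to\infty}P(\hat{\mathcal G}_{n,j}=[G])=1.$$
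By Theorem 2, PACE with $\gamma=1/j$ succeeds on every stationary ergodic faithful model.

Let $\mathcal C$ be the class of stationary ergodic bivariate processes with two properties. They follow (1) for a graph whose edges all have lag one, and among such graphs one is contained in all the others. This least graph is identified by the law of the process.

**Theorem 4 (Limits of Recovery).**

1. *No tuned estimator succeeds on all stationary faithful models, even for $p=1$ and $\tau\le1$.*
2. *No single sequence of estimators is consistent in probability for all stationary ergodic faithful models, even for $p=3$ and $\tau=0$.*
3. *No tuned estimator of the least graph succeeds on all of $\mathcal C$. Consequently, no measure that vanishes exactly under conditional independence can be consistently estimated throughout $\mathcal C$ at the triple $(X_{2,t},X_{2,t-1}\mid X_{1,t-1})$.*

*See Supplementary S2.8 for the proof.*

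Part 1 is elementary, and part 2 transfers Sutherland's theorem [18] to faithful models. Part 3 is the new obstruction. For independent samples, a unique sparsest equivalence class can replace faithfulness [25]. For ergodic data it cannot. Faithfulness thus has a statistical role here, because it keeps edges visible given the conditioning sets that can be estimated.

## Discussion

For faithful Markov models, graph recovery does not require the process to forget its past. Dependence given a partial view of the past cannot be estimated universally, but dependence given the remote past can, and this suffices to find the graph.

Several limitations remain. The guarantees concern PACE, not the CITS statistics. The score (4) is minimized by exhaustive search, and we make no claim about running time or empirical performance. We do not claim that the exponent in Corollary 2 is minimax. The graph recovery results assume that there are no latent confounders. Proposition 1 holds without that assumption and may be a starting point for removing it.

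# Supplementary Material

## S1 Causal Discovery from Dependent Data: A Review

PCMCI+ [4] is correct given a conditional independence oracle and a maximal lag. The recent score-based method [5] also assumes a known maximal lag. The closest sample-level theorems are [1,2]. Newer conditional independence and Granger causality tests assume physical dependence conditions [6] or $\beta$-mixing [7,8], and provide calibrated inference, which we do not address. High-dimensional recovery bounds are available using a spectral gap [9] or independent samples [10]. Martingale arguments avoid mixing in linear system identification [11], and (7) plays the role of the small-ball condition used there.

Under ergodicity alone, the Markov order can be estimated on countable alphabets [12], and directed information can be estimated on finite alphabets [13]. Schamberg and Coleman [14] measure influence along a finite-alphabet sample path by comparing two sequential predictors. Our $I_n(Q)$ is an analogue of their measure, and their conditioning on a "stale history" is related to our use of the remote past.

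The tools behind our score are classical. Universal prediction of real-valued ergodic processes is developed in [15,26]. The code-length penalty and the quantity $\rho_n$ follow the index of resolvability [16]. Splitting time into residue classes is a standard device for delayed prediction [17].

On the negative side, neither regression estimation [19] nor independence testing [20] is universally consistent for ergodic data. Conditional independence has no pointwise consistent test even for independent samples [18,27], although a dependence measure can then be estimated and thresholded [18]. Theorem 4(3) rules out even this thresholding approach for general ergodic Markov chains.

## S2 Theoretical Guarantees

We use regular versions of all conditional distribution functions. For stationary processes, we choose them to commute with the time shift.

### S2.1 Proof of Lemma 1

For a non-adjacent pair at different times, let $(v,t)$ be the later vertex. For a pair at the same time, acyclicity lets us choose $(v,t)$ so that the other vertex is not its descendant. Taking $A$ to be the concurrent parents of $v$ gives a canonical query.

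The variables $X_t[N(v)]$ are functions of the past and of $(\epsilon_{u,t})_{u\ne v}$, so they are independent of $\epsilon_{v,t}$. Hence, with or without stationarity,
$$m_t(v,S)=F_v(X_t[\mathrm{pa}(v)])\qquad\text{whenever }\mathrm{pa}(v)\subseteq S\subseteq N(v).\tag{8}$$
Both sets $S_Q^\pm$ of a canonical query satisfy these inclusions, so $\mu(Q)=0$.

Now let $Q$ be critical. Since $\ell\le\tau$, both sets $S_Q^\pm$ contain every site of lag greater than $\tau$. By the Markov property, $(\mathbf X_s)_{-\tau\le s\le0}$ is independent of $(\mathbf X_s)_{s<-2\tau}$ given $(\mathbf X_s)_{-2\tau\le s<-\tau}$. Deleting the sites of lag greater than $2\tau$ therefore changes neither $m_0(v,S_Q^+)$ nor $m_0(v,S_Q^-)$.

Thus $\mu(Q)=0$ would make the pair independent given a finite set whose vertices at time zero are exactly $A$. That set leaves open the edge or the two-edge path that makes $Q$ critical, contradicting faithfulness. There are finitely many critical queries, so $\mu_*>0$. ∎

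### S2.2 Proof of Theorem 1

Every query about an adjacent pair is critical, and every non-adjacent pair has a canonical query. Step 1 therefore finds the skeleton.

Each stored query is accepted, so it is not critical. For a triple in step 4, this means that $w\notin A$ exactly when the triple is a collider in $G$.

Time order decides all other unshielded triples. If an endpoint is later than the middle vertex, the triple is not a collider. If both endpoints are earlier, it is a collider. The output is therefore $[G]$. The last assertion follows from Lemma 1. ∎

### S2.3 Deviation Inequalities for the Score

Say that $S$ has *depth* $q\ge1$ if it contains every site of lag at least $q$. Then
$$\sigma(\mathbf X_s:s\le t-q)\subseteq\mathcal F_t(S)\subseteq\sigma(\mathbf X_s:s\le t).\tag{9}$$
The sets $N(v)$ and $S_Q^+$ have depth 1, and $S_Q^-$ has depth $\ell+1$. Define the oracle loss
$$O_n(v,S)=\sum_{t=1}^n\|\xi_t-m_t(v,S)\|^2.$$

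**Lemma 2.** *For any process and any $x>0$, each of the following fails with probability at most $e^{-x}$.*

- **(A)** *If $S$ has depth $q\le2\lambda$, then $L_n(v,S)\ge O_n(v,S)-qx/2$.*
- **(B)** *If $S$ has depth 1, $S'\subseteq S$ and $\lambda\ge1/2$, then $L_n(v,S')\le O_n(v,S)+2\rho_n(v,S,S')+x/2$.*
- **(C)** *For any query, $O_n(v,S_Q^-)-O_n(v,S_Q^+)\ge I_n(Q)/2-x$.*

*Proof.* Fix $y$ and a set $S$ of depth $q$, and put $\eta_t=\xi_t(y)-m_t(v,S)(y)$. Let $h_t\in[-1,1]$ be $\mathcal F_t(S)$-measurable, and let $\theta\in\mathbb R$.

Given $\mathcal F_t(S)$, the variable $\eta_t$ is centered and lies in an interval of length one. By Hoeffding's lemma, $U_t=\exp(\theta\eta_th_t-\theta^2h_t^2/8)$ has conditional mean at most one. By (9), the product of the $U_t$ over any residue class modulo $q$ has mean at most one. Hölder's inequality over the $q$ classes gives
$$\mathbb E\exp\Big\{\frac1q\sum_{t=1}^n\Big(\theta\eta_th_t-\frac{\theta^2h_t^2}8\Big)\Big\}\le1.\tag{10}$$

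We also use a consequence of the Jensen and Markov inequalities. If $V(y)$ is bounded and jointly measurable, and $\mathbb Ee^{V(y)}\le1$ for every $y$, then
$$P\Big(\int_0^1V(y)\,dy>x\Big)\le e^{-x}.\tag{11}$$

For $g\in\mathcal D(S)$, take $h_t=g_t-m_t(v,S)(y)$, which is $\mathcal F_t(S)$-measurable. Write
$$\Sigma_g=\sum_th_t^2,\qquad\Delta_g=\sum_t\big\{(\xi_t(y)-g_t)^2-\eta_t^2\big\}=\Sigma_g-2\sum_t\eta_th_t.$$

(A) Taking $\theta=4$ in (10) gives $\mathbb Ee^{-2\Delta_g/q}\le1$. Put
$$V(y)=-\frac2q\min_{g\in\mathcal D(S)}\{\Delta_g+\lambda c(g)\}.$$
Since $2\lambda/q\ge1$, we have $e^{V(y)}\le\sum_ge^{-c(g)-2\Delta_g/q}$, whose mean is at most one by (3). Also $\int V=\frac2q\big(O_n(v,S)-L_n(v,S)\big)$. Apply (11).

(B) Taking $q=1$ and $\theta=-4$ gives $\mathbb Ee^{2\Delta_g-4\Sigma_g}\le1$. By (3), the variable
$$V(y)=\sup_{g\in\mathcal D(S')}\{2\Delta_g-4\Sigma_g-c(g)\}$$
satisfies $\mathbb Ee^{V(y)}\le1$. Since $\lambda+\frac12\le2\lambda$, every $g\in\mathcal D(S')$ obeys
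$$\Delta_g+\lambda c(g)\le\tfrac12V(y)+2\big(\Sigma_g+\lambda c(g)\big).$$
Minimize over $g$, integrate over $y$, and apply (11).

(C) Take $S=S_Q^+$, $q=1$, $\theta=2$ and $h_t=m_t(v,S_Q^-)(y)-m_t(v,S_Q^+)(y)$. The exponent in (10) integrates over $y$ to $I_n(Q)/2-O_n(v,S_Q^-)+O_n(v,S_Q^+)$. Apply (11). ∎

**Lemma 3.** *Let (1) hold for $t\ge1$, and let $\lambda\ge1/2$. With probability at least $1-2pe^{-x}$, all canonical queries satisfy $n\hat\mu_n(Q)\le2\rho_n+x$.*

*Proof.* For a canonical query, monotonicity of the score gives
$$n\hat\mu_n(Q)\le L_n(v,\mathrm{pa}(v))-L_n(v,N(v)).$$
The right side depends only on $v$. For each $v$, apply (A) and (B) with $S=N(v)$, $q=1$ and $S'=\mathrm{pa}(v)$. ∎

### S2.4 Proof of Proposition 1

Put $\mathcal R(v,S)=\mathbb E\|\xi_0-m_0(v,S)\|^2$. Orthogonality of conditional expectations gives $\mu(Q)=\mathcal R(v,S_Q^-)-\mathcal R(v,S_Q^+)$.

*Upper bound.* Let $S$ be any set of sites. Fix a finite $T\subseteq S$ and a level $k$. For each $y$, let $g^y$ be the table whose value on a cube is the probability of $\{X_{v,0}\le y\}$ given that $X_0[T]$ lies in that cube, rounded down to a multiple of $2^{-k}$. Its value on null cubes is zero.

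The cost of $g^y$ does not depend on $y$, padding affects finitely many times, and $\lambda/n\to0$. Birkhoff's theorem therefore gives, almost surely,
$$\limsup_n\frac{L_n(v,S)}n\le\mathbb E\int_0^1\big(\xi_0(y)-g^y(X_0[T])\big)^2dy.$$
Let $T\uparrow S$ and $k\uparrow\infty$ along a sequence. The corresponding finite $\sigma$-fields increase to $\mathcal F_0(S)$. Martingale convergence and bounded convergence yield
$$\limsup_nL_n(v,S)/n\le\mathcal R(v,S)\quad\text{almost surely}.\tag{12}$$

*Lower bound.* Suppose that $S$ has depth $q$. For large $n$ we have $q\le2\log n$. Apply (A) with $x=2\log n$ and use the Borel–Cantelli lemma. Almost surely, $L_n(v,S)\ge O_n(v,S)-q\log n$ for all large $n$. Birkhoff's theorem gives $O_n(v,S)/n\to\mathcal R(v,S)$. Together with (12), this shows that $L_n(v,S)/n\to\mathcal R(v,S)$. Hence $\hat\mu_n(Q)\to\mu(Q)$ almost surely for each $Q$.

*Uniformity.* Fix an integer $M\ge0$. Only finitely many queries have $\ell\le M$. If $\ell>M$, then $S_Q^+=\mathcal P\cup A$, and $S_Q^-$ contains the set $W_{A,M}$ of sites in $\mathcal P\cup A$ of lag at most $M$. Thus
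$$0\le\hat\mu_n(Q)\le\frac{L_n(v,W_{A,M})-L_n(v,\mathcal P\cup A)}n,\qquad0\le\mu(Q)\le\mathcal R(v,W_{A,M})-\mathcal R(v,\mathcal P\cup A).$$
There are finitely many pairs $(v,A)$. By the two bounds above, almost surely,
$$\limsup_n\sup_Q|\hat\mu_n(Q)-\mu(Q)|\le\max_{v,A}\big\{\mathcal R(v,W_{A,M})-\mathcal R(v,\mathcal P\cup A)\big\}.$$
The right side tends to zero as $M\to\infty$, by martingale convergence. ∎

### S2.5 Proof of Theorem 2

By Proposition 1 and $\limsup\gamma_n<\mu_*$, almost surely no critical query is accepted for large $n$. In view of Theorem 1, it remains to show that eventually all canonical queries have $\hat\mu_n(Q)\le r_n$.

Ergodic averages have no general rate of convergence, so we use a maximal inequality. Fix $v$ and put
$$M_k=\sup_{n\ge1}\frac1n\sum_{t=1}^n\big\|(F_v-F_{v,k})(X_t[\mathrm{pa}(v)])\big\|^2.$$
The maximal ergodic theorem gives $P(M_k>z)\le a_k/z$ for $z>0$. We claim that, almost surely,
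$$\min_{1\le k'\le k}M_{k'}\le2\sqrt{a_k}\quad\text{for all large }k.\tag{13}$$

This is immediate if some $a_k$ is zero. Otherwise, let $k_j$ be the least $k\ge1$ with $a_k\le4^{-j}$. Then $P(M_{k_j}>2^{-j})\le2^{-j}$, so almost surely $M_{k_j}\le2^{-j}$ for all large $j$. Given $k$, choose $j$ with $4^{-j-1}<a_k\le4^{-j}$. Then $k_j\le k$ and $2^{-j}<2\sqrt{a_k}$, and $j\to\infty$ as $k\to\infty$. This proves (13).

Now take $k=k(n)$ and any $k'\le k$. For each $y$, rounding $F_{v,k'}(\cdot)(y)$ to a multiple of $2^{-k}$ gives a level-$k$ table that reads $\mathrm{pa}(v)$. Its cost is $O(\sqrt n\log n)$, because $2^{kd}\le\sqrt n$. Padding affects only the first $\tau$ predictions. By (8),
$$\rho_n(v,N(v),\mathrm{pa}(v))\le\tau+2nM_{k'}+2n4^{-k}+O(\sqrt n\log^2n).$$
Since $4^{-k}\le4n^{-1/d}$, (13) shows that, almost surely for large $n$,
$$2\rho_n/n\le8\sqrt{a_{k(n)}}+O\big(n^{-1/d}+n^{-1/2}\log^2n\big).$$
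The remainder is $o(n^{-1/(3d)})$. Lemma 3 with $x=2\log n$ and the Borel–Cantelli lemma now give $\hat\mu_n(Q)\le r_n$ for all canonical queries and all large $n$. ∎

### S2.6 Proof of Corollary 1

Both schedules tend to zero, so it suffices to check that $r_n\le\gamma_n$ eventually. In part 1, $r_n$ is bounded by a negative power of $n$ for large $n$. In part 2, eventually $k(n)\ge\lfloor\sqrt{\log n}\rfloor$, and so $\sqrt{a_{k(n)}}=O\big(\bar a_{\lfloor\sqrt{\log n}\rfloor}^{1/2}\big)$. The required inequality follows in both cases.

It remains to verify the sufficient condition in part 1. Let $z,z'$ be points of the support on the original scale, with sup norm at most $2^{k/4}$. If their images under $\phi$ lie in the same level-$k$ cube, then
$$|z-z'|_\infty\le\pi(1+2^{k/2})2^{-k}\le2\pi2^{-k/2}.$$
For distribution functions $F,F'$ of $[0,1]$-valued variables $Y,Y'$, we have $\|F-F'\|^2\le\int|F-F'|\le\mathbb E|Y-Y'|$. Also $|\phi(x)-\phi(x')|\le\min\{1,|x-x'|\}$. By (5), the conditional distribution functions at $z$ and $z'$ have squared distance at most $H(2\pi)^\beta2^{-k\beta/2}$.

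Conditional expectation is the best approximation that is constant on cubes. Comparing it with the value at one such point in each cube gives
$$a_k\le H(2\pi)^\beta2^{-k\beta/2}+d\max_uP(|X_{u,0}|>2^{k/4}),$$
with $X_{u,0}$ on the original scale. The last term is $O(2^{-ks/4})$ by Markov's inequality. ∎

### S2.7 Proofs of Theorem 3 and Corollary 2

*Theorem 3.* For each critical query, apply (A) to $S_Q^-$ with $q=\tau+1$, apply (B) with $S=S'=S_Q^+$, and apply (C). Together they give
$$n\hat\mu_n(Q)\ge\tfrac12I_n-2\rho_n^+-\tfrac12(\tau+4)x.$$
These bounds and Lemma 3 hold simultaneously outside an event of probability at most
$$\big(3(\tau+1)p^{b+2}+2p\big)e^{-x}\le\delta.$$
Under (6), all canonical queries and no critical queries are then accepted. Theorem 1 applies. ∎

*Corollary 2.* The critical queries correspond to the at most $pd$ edges into a time slice. They have $S_Q^+=\mathcal P$, so (8) gives $\rho_n^+\le\rho_n$.

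Let $k$ be the least level with $(H+1)^24^{-k\beta}\le\gamma/8$. Evaluating $F_v$ at the center of each cube and rounding approximates it in norm within $(H+1)2^{-k\beta}$. Hence
$$\rho_n\le\tau+\frac{n\gamma}8+C'\lambda\Big(\gamma^{-d/(2\beta)}\log\frac1\gamma+\log\big(p(\tau+2)\big)\Big),$$
where $C'$ depends only on $d,\beta,H$. We have $\tau\le2\lambda$ and $\tau+4\le8\lambda$. For $C$ large enough, the bound on $n$ therefore gives
$$2\rho_n+\tfrac12(\tau+4)x<n\gamma.$$
Since $\kappa\ge8\gamma$, condition (6) holds whenever $I_n\ge n\kappa/2$.

Let $W_t\in[0,1]$ be the $t$-th term of $I_n(Q)$, and put $q=\tau+1$. As $e^{-w}\le1-5w/8$ on $[0,1]$, (7) gives
$$\mathbb E[e^{-W_t}\mid\mathbf X_s,\ s\le t-q]\le e^{-5\kappa/8}\qquad(t>\tau).$$
Hölder's inequality over residue classes yields $\mathbb Ee^{-I_n(Q)/q}\le e^{-5(n-\tau)\kappa/(8q)}$. By Markov's inequality,
$$P\big(I_n(Q)<n\kappa/2\big)\le e^{1-n\kappa/(8q)}\le e^{1-n\gamma/(2\lambda)}.$$
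For $C$ large enough, the sum over the edges is at most $\delta$. Apply Theorem 3. ∎

### S2.8 Proof of Theorem 4

We use a pairing device. If $(Y_i)$ and $(Y_i')$ are independent families, conditional laws in the paired family $((Y_i,Y_i'))_i$ are products of the corresponding conditional laws. A conditional independence therefore holds for the paired family exactly when it holds for both. Pairs and binary sequences are coded as numbers in $[0,1]$ by fixed Borel injections. A *noisy copy* of a bit flips it independently with probability $1/4$.

#### Part 1: Ergodicity

Let $P_0$ be the law of independent uniform variables on $\{0,\frac13\}$, which is faithful to the empty graph. Let $P_1$ be the stationary chain on $\{\frac23,1\}$ that switches state with probability $1/4$. The mixture $P=(P_0+P_1)/2$ is a stationary first-order model.

We check that $P$ is faithful to the chain graph. Take $s<t$ and a finite conditioning set with no time in $[s,t]$. If the set is empty, $X_s$ and $X_t$ are dependent because each reveals the mixture component. Otherwise the set itself reveals the component. Under $P_1$, the conditional mass function of $(X_s,X_t)$ is the $(t-s)$-step transition matrix multiplied by positive functions of its two arguments. It has rank two, so the variables are again dependent.

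Finally,
$$P(\hat{\mathcal G}_{n,j}=[\text{chain}])\le\tfrac12+\tfrac12P_0(\hat{\mathcal G}_{n,j}\ne[\text{empty}]).$$
No tuned estimator can succeed on both $P_0$ and $P$. ∎

#### Part 2: Tuning

We follow the category argument of [18]. Let $\mathcal K$ be the set of measurable maps $K$ from $[0,1]$ to probability vectors on $\{0,1\}^2$, modulo null sets. It is compact and metrizable in the weak topology of $L^2([0,1];\mathbb R^4)$. Let $\mathcal K_0$ be the subset on which $K(z)$ is a product law for almost every $z$.

Draw $Z$ uniformly and draw $(U,Y)$ from $K(Z)$. Independently, let $Z'$ be a fair bit with noisy copies $U'$ and $Y'$. The only conditional independence in the primed triple is that of $U'$ and $Y'$ given $Z'$. Pair the two triples and repeat independently over time. The resulting ergodic model is faithful to the fork $G_0=(U\leftarrow Z\to Y)$ in each slice if $K\in\mathcal K_0$, and to a complete DAG in each slice otherwise.

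For any estimator, $P_K(\hat{\mathcal G}_n=[G_0])$ is a finite sum of integrals
$$\int\Psi(z_1,\dots,z_n)\prod_{t=1}^nK_{i_t}(z_t)\,dz$$
with $\Psi$ bounded and measurable. These are continuous in $K$ when $\Psi$ is a product of functions of one variable. Since $0\le K_i\le1$, approximation in $L^1$ extends continuity to all such $\Psi$. Consistency would thus make $\mathbf 1_{\mathcal K_0}$ a pointwise limit of continuous functions. By Baire's theorem, it would have a point of continuity. This is impossible, because $\mathcal K_0$ and its complement are both dense, as we now show.

Given $K$, divide $[0,1]$ into $m$ equal intervals. Split each into four pieces whose lengths are the integrals of the coordinates of $K$ over it, and use the corresponding point mass on each piece. These maps lie in $\mathcal K_0$ and converge weakly to $K$.

For the complement, put $K^\theta=(1-\theta)K+\theta(\frac12,0,0,\frac12)$. The integral $\int(K^\theta_{00}K^\theta_{11}-K^\theta_{01}K^\theta_{10})$ is a polynomial in $\theta$ that is nonzero at $\theta=1$. Hence $K^\theta\notin\mathcal K_0$ for all small $\theta>0$. ∎

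#### Part 3: Faithfulness

*Step 1: Coboundaries.* Let $R$ be an irrational rotation of $[0,1)$. Consider measurable maps $\chi:[0,1)\to\mathbb Z_2$ modulo null sets, with distance $\mathrm{Leb}(\chi\ne\chi')$. Call $\chi$ a *coboundary* if $\chi=\psi\circ R+\psi$ for some measurable $\psi$.

For any $\chi$ and any nonempty open interval $J$, some coboundary agrees with $\chi$ outside $J$. Indeed, let $j(z)$ be the least $j\ge1$ with $R^{-j}z\in J$, and put
$$\psi(z)=\sum_{r=1}^{j(z)-1}\chi(R^{-r}z).$$
For $z\notin J$ we have $j(Rz)=j(z)+1$, and hence $\psi(Rz)=\psi(z)+\chi(z)$.

For $i\ge1$, let $\Gamma_i$ be the Polish group of maps that vanish outside $[0,2^{-i})$, and let $B_i$ be its subgroup of coboundaries. Taking short intervals $J\subset[0,2^{-i})$ shows that $B_i$ is dense in $\Gamma_i$.

It is also a proper subgroup. The constant map $1$ is not a coboundary, since $\psi\circ R=\psi+1$ would make $\psi$ invariant under the ergodic map $R^2$, and hence constant. Adding to $1$ a coboundary that equals $1$ outside $J$ gives an element of $\Gamma_i\setminus B_i$.

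Put $\Gamma=\prod_i\Gamma_i$ and $B=\prod_iB_i$.

*Step 2: The processes.* For $\chi\in\Gamma$, consider the invertible dynamics
$$Z_t=RZ_{t-1},\qquad U_t=U_{t-1}+\chi(Z_{t-1})\in\mathbb Z_2^{\mathbb N}.$$
They preserve the product of Lebesgue and Haar measure. Let $\nu$ be an ergodic component of this product. Its $Z$-marginal is Lebesgue measure, by unique ergodicity of $R$.

Under $\nu$, the variable $U_t$ is a function of $Z_t$ if and only if $\chi\in B$. If $\chi_i=\psi_i\circ R+\psi_i$ for all $i$, then each $U_{t,i}+\psi_i(Z_t)$ is invariant and therefore constant. Conversely, $U_{t,i}=\psi_i(Z_t)$ forces $\chi_i=\psi_i\circ R+\psi_i$.

Independently, let $Z'_t$ be a stationary binary chain, where $Z'_t$ and $U'_t$ are independent noisy copies of $Z'_{t-1}$. Put $X_{1,t}=(Z_t,Z'_t)$ and $X_{2,t}=(U_t,U'_t)$. This process is ergodic under $\nu$, being the product of an ergodic process and a mixing one.

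Let $G_0$ have the lag-one edges $1\to1$ and $1\to2$, and let $G_1$ also have $2\to2$. The process always follows (1) with graph $G_1$. If $\chi\in B$, it also does so with $G_0$.

If a representing graph with only lag-one edges omits $u\to v$, then $X_{v,t}$ is independent of $X_{u,t-1}$ given the other component at time $t-1$. By pairing, the primed variables force both edges of $G_0$. Omitting $2\to2$ would make $U_t$ independent of $U_{t-1}$ given $Z_{t-1}$. Since $U_t$ is a function of these two variables, it would then be a function of $Z_{t-1}=R^{-1}Z_t$ alone, which gives $\chi\in B$.

Thus each component process belongs to $\mathcal C$. Its least graph is $G_0$ if $\chi\in B$, and $G_1$ otherwise.

*Step 3: What an estimator would imply.* Suppose a tuned estimator succeeds on $\mathcal C$. Let $\pi_{n,j}(\chi)$ be its probability of returning $G_0$ when $(Z_0,U_0)$ has the product measure.

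Couple the processes for $\chi$ and $\chi'$ using the same initial point and the same primed variables. This gives
$$|\pi_{n,j}(\chi)-\pi_{n,j}(\chi')|\le n\sum_i\mathrm{Leb}(\chi_i\ne\chi_i').$$
The $i$-th summand is at most $2^{-i}$, so $\pi_{n,j}$ is continuous on $\Gamma$.

Integrate over ergodic components, using Fatou's lemma and bounded convergence. We obtain $\lim_j\liminf_n\pi_{n,j}(\chi)=1$ for $\chi\in B$, and $\lim_j\limsup_n\pi_{n,j}(\chi)=0$ otherwise. Therefore
$$B=\bigcup_{m\ge1}D_m,\qquad D_m=\bigcap_{j\ge m}\bigcap_{N\ge1}\bigcup_{n\ge N}\{\pi_{n,j}>\tfrac12\}.\tag{14}$$
Each $D_m$ is a $G_\delta$ set.

*Step 4: Contradiction.* By (14), each $B_i$ is Borel, since it is a section of $B$ through zero. Pettis's theorem [28, Theorem 9.9] implies that a nonmeagre Borel subgroup of a Polish group is open, and hence closed. As $B_i$ is dense and proper, it is meagre.

We construct a point of $B$ outside every $D_m$. At stage $m$, suppose that $\chi_1\in B_1,\dots,\chi_r\in B_r$ have been fixed, with $r=0$ initially. The corresponding section of $D_m$ is a $G_\delta$ subset of $\prod_{i>r}\Gamma_i$. It lies in the meagre set $B_{r+1}\times\prod_{i>r+1}\Gamma_i$, so by Baire's theorem it is not dense.

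Choose a nonempty open box disjoint from this section that restricts only the coordinates $r+1,\dots,r'$, where $r'>r$. By density, we can fix these coordinates inside the box with $\chi_i\in B_i$. Every continuation then avoids $D_m$. After all stages we have a point of $B\setminus\bigcup_mD_m$, contradicting (14).

Finally, suppose a conditional dependence measure could be consistently estimated on $\mathcal C$ at the stated triple. On the processes of Step 2, it vanishes exactly when $\chi\in B$. Returning $G_0$ when its estimate has absolute value at most $1/j$, and $G_1$ otherwise, would succeed on all these processes. Steps 3 and 4 use only these processes, so the same contradiction follows. ∎
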